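# Sharp Root Constants for Identically Distributed Bounded-Density Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Dispersion bounds in online algorithm configuration rest on the root constant of a random monic polynomial, the least $\Lambda$ such that every interval $I$ contains a root with probability at most $\Lambda|I|$. For degree $d$ and independent coefficients with densities at most $\kappa$ on $[-R,R]$, Dewasurendra obtained the worst-case rate $\kappa Rd^{3/2}$. We determine how far this rate can be improved for iid coefficients. If $R\ge1$, every such iid law satisfies
$$\Lambda=\frac{d}{\pi\sqrt{12}}+O\big(\min\{(\kappa R)^2,\kappa R\sqrt d\}\big).$$
For even $d$ and $\kappa R$ above a universal constant, we construct laws that exceed the leading term by this order. For $R\ge1$ and $\kappa R\ge1$, the worst case is $\Theta(d+\kappa R\sqrt d)$, both for iid coefficients and for independent coefficients with a common mean. If $R$ bounds only the $L^q$ norms, with $q\ge1$, it becomes $\Theta(d+\kappa Rd^{1/2+1/q})$.

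## 1 Introduction

An algorithm with a real parameter often changes its behavior at the roots of a polynomial determined by the instance. Tuning the parameter online requires these roots to be spread out (Balcan et al., 2018). For $d\ge2$, put
$$P_\alpha(t)=t^d+\sum_{j=0}^{d-1}\alpha_jt^j,\qquad \Lambda=\sup_I\frac{\mathbb P\{P_\alpha\text{ has a root in }I\}}{|I|},$$
where $I$ ranges over bounded intervals of positive length.

Balcan et al. (2026) asked when $\Lambda$ is polynomially bounded. For independent coefficients on $[-R,R]$ with densities at most $\kappa$, Dewasurendra (Corollary 8) proved
$$\Lambda\le\sqrt{2d}\,\kappa\{1+R(d-1)\}.\tag{1}$$
Theorem 10 of that paper attains the order $\kappa Rd^{3/2}$ for even $d\ge4$, $R\ge1$ and $\kappa R\ge4$. Its example gives the low and high coefficients very different means. For iid coefficients, the lower bound given there is $\Omega(d)$, for the Gaussian law. This leaves a gap of order $\kappa R\sqrt d$ in the most standard model.

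We close the gap. The costs of degree and of smoothing turn out to be additive. Write
$$\gamma_d=\frac{d}{\pi\sqrt{12}},$$
which is the leading term of the Gaussian root intensity at $\pm1$. Assuming $R\ge1$, we prove the following.

- Every iid law on $[-R,R]$ with density at most $\kappa$ has
$$|\Lambda-\gamma_d|\le C\min\{(\kappa R)^2,\kappa R\sqrt d\}.$$
This is a lower bound for each law as well as an upper bound. For a fixed law, the error stays bounded as $d$ grows.
- For even $d$ and $\kappa R$ above a universal constant, some law in the class exceeds $\gamma_d$ by this order. The worst-case correction therefore changes form at $\kappa R\asymp\sqrt d$.
- Suppose $\kappa R\ge1$ and the coefficients have $L^q$ norm at most $R$, where $1\le q\le\infty$. For iid coefficients, or independent coefficients with a common mean, the worst case is
$$\Theta\big(d+\kappa Rd^{1/2+1/q}\big).$$
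With bounded support and $\kappa R\ge\sqrt d$, this improves (1) by a full factor of $d$. With only a first moment, symmetric iid laws already attain the rate in (1).

Two of our tools are established ones. Bleher and Di (2004) combined the Kac–Rice formula with a local limit theorem, and Halász (1977) bounded concentration through sumsets of level sets of characteristic functions. Our contribution is the root constant, uniformly over the class, with matching dependence on $d$ and $\kappa R$.

Throughout, $c$ and $C$ denote positive universal constants.

## 2 Flux of Product Laws

Dewasurendra bounds root probabilities by coefficient flux, the first absolute moment of a linear form over a thin slab. For product laws, (1) replaces that form by its largest value and the slab mass by its largest value. We show that the two extremes cannot occur together for centered coordinates.

We use three known facts about variables with densities at most $\kappa$.

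- **(F1)** The variance is at least $1/(12\kappa^2)$.
- **(F2)** If the coordinates of $X$ are independent, then $\langle u,X\rangle$ has density at most $\sqrt2\kappa/\|u\|_2$ (Rudelson and Vershynin, 2015).
- **(F3)** If the variance is one, the characteristic function satisfies $1-|\chi(x)|\ge c\min\{x^2,1\}/\kappa^2$ (Statulevičius, 1965; see Bobkov and Götze, 2024, Proposition 3.1).

In this section, $X_1,\dots,X_N$ are independent, with densities at most $\kappa$ and characteristic functions $\chi_j$.

**Lemma 1 (Fourier bound).** *Let $1/4\le\|u\|_2^2\le1$ and $\|u\|_\infty\le\delta\le1/8$. Suppose that, for some $\sigma,\ell>0$,*
$$\sum_j\big(1-|\chi_j(u_j\xi)|^2\big)\ge\sigma^2\xi^2\qquad\text{whenever }|\xi|\le\ell.$$
*Then, for all real shifts $z_j$,*
$$\int_{\mathbb R}\prod_j|\chi_j(u_j\xi+z_j)|^{1/2}\,d\xi\le C\Big(\frac1\sigma+\frac{\kappa}{\sigma\ell}+\kappa\delta\Big).\tag{2}$$

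The first term comes from frequencies near zero. If a level set also contains a distant frequency, then its iterated sums gain both more components and wider components. This quadratic growth gives the remaining terms. Appendix A has the proof.

**Theorem 2 (Flux of a partial sum).** *Suppose $\mathbb EX_j=0$ for all $j$. Let $u$ be a unit vector with $\|u\|_\infty\le\delta\le1/8$. For a set $A$ of indices, put*
$$S=\sum_{j\in A}u_jX_j,\qquad\rho=\mathbb E\max_{j\in A}|u_jX_j|.$$
*Then every interval $J$ satisfies*
$$\mathbb E\big[|S|\mathbf 1\{\langle u,X\rangle\in J\}\big]\le C\big(1+\kappa\rho+\kappa\delta\,\mathbb E|S|\big)|J|.$$

When $|X_j|\le R$, the constant is $O(1+\kappa R\delta)$. If the variances are also equal, the leading term can be identified. Let $\phi$ be the standard normal density.

**Theorem 3 (Flux expansion).** *Suppose $\mathbb EX_j=0$, $\mathbb EX_j^2=1$ and $|X_j|\le b$. Let $u,v$ be orthonormal with $u_j^2+v_j^2\le\delta^2\le1/64$. Put*
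$$Y=\langle u,X\rangle,\qquad Z=\langle v,X\rangle,\qquad\varepsilon=\kappa b\delta.$$
*There is an odd polynomial $H(s,z)$, of degree at most three and with coefficients bounded by $C\varepsilon$, with the following property. For every $W=c_0+c_1Y+c_2Z$, the measure $J\mapsto\mathbb E[|W|\mathbf 1\{Y\in J\}]$ has a continuous density $g$, and for all $s$,*
$$\Big|g(s)-\phi(s)\int|c_0+c_1s+c_2z|\{1+H(s,z)\}\phi(z)\,dz\Big|\le C\varepsilon^2\sum_{k=0}^2|c_k|.\tag{3}$$
*If all third moments vanish, then $H=0$.*

Both theorems are proved in Appendix B.

## 3 Independent Coefficients and Drift

For integrable coefficients, define the expected maximum and the drift by
$$M=\mathbb E\max_j|\alpha_j|,\qquad D=\min_{m\in\mathbb R}\sum_j|\mathbb E\alpha_j-m|.$$

**Theorem 4 (Independent coefficients).** *If the coefficients are independent and integrable, with densities at most $\kappa$, then*
$$\Lambda\le C\{d+\kappa\sqrt d\,(1+M+D)\}.$$

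The proof, in Appendix C, writes the centered part of the derivative as a sum of tails:
$$\sum_jjX_jt^j=\sum_{k=1}^{d-1}\sum_{j\ge k}X_jt^j.$$
At $|t|=1$, Theorem 2 charges $O(1+\kappa M/\sqrt d)$ for each tail.

If $\mathbb E|\alpha_j|\le R$, then $M+D\le2Rd$. Thus, for $R\ge1$ and $\kappa R\ge1$, the rate in (1) needs only first moments. With bounded support, that rate can be reached in high degree only when $D$ has order $Rd$.

## 4 The Gaussian Constant

Let $\mathcal D_q(\kappa,R)$ be the set of laws on $\mathbb R$ with density at most $\kappa$ and $L^q$ norm at most $R$. The case $q=\infty$ means support in $[-R,R]$. Write $\Lambda_d(\nu)$ for the root constant of iid coefficients with law $\nu$.

**Theorem 5 (Every bounded iid law).** *If $R\ge1$ and $\nu\in\mathcal D_\infty(\kappa,R)$, then*
$$|\Lambda_d(\nu)-\gamma_d|\le C\min\{(\kappa R)^2,\kappa R\sqrt d\}.$$

The law need not be centered, and its density need not be continuous.

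To see the size of the error, consider $t=-1$. There the mean of the coefficients nearly cancels, and Theorem 3 applies with $\varepsilon=O(\kappa R/\sqrt d)$. The correction $H$ is odd, so its first-order contribution vanishes. What remains is $O(d\varepsilon^2)=O((\kappa R)^2)$. Appendix D makes this precise and shows that no other location gives a larger leading term.

## 5 Matching Lower Bounds

We first isolate the crossing argument behind Theorem 10 of Dewasurendra.

**Lemma 6 (Planted root).** *Let $p$ be monic of degree $d$, with $p(1)=0$ and $p'(1)=g>0$. Add independent uniform noise on $[-1/(2\kappa),1/(2\kappa)]$ to its nonleading coefficients. For all sufficiently small $\epsilon$, the result has a root in $[1-\epsilon,1+\epsilon]$ with probability at least $c\kappa g\epsilon/\sqrt d$.*

*Proof.* Let $V$ be the noise polynomial. If $|V(1)|\le g\epsilon/2$ and $V'(1)\ge0$, Taylor's theorem gives a sign change for small $\epsilon$, since the second derivative has a deterministic bound. By symmetry, this event has probability at least $\frac12\mathbb P\{|V(1)|\le g\epsilon/2\}$.

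The variable $V(1)$ is symmetric and unimodal, with standard deviation $\sigma=\sqrt{d/12}/\kappa$. Chebyshev's inequality therefore gives $\mathbb P\{|V(1)|\le y\}\ge3y/(8\sigma)$ for $0\le y\le2\sigma$. ∎

An iid law cannot assign different means to different positions. It can still plant a root by chance, using two rare spikes that cancel the leading coefficient.

**Theorem 7 (Two-spike law).** *Let $R\ge1$, $\kappa R\ge1$ and $1\le q\le\infty$. For every $d\ge2$, some symmetric $\nu\in\mathcal D_q(\kappa,R)$ satisfies*
$$\Lambda_d(\nu)\ge c\kappa Rd^{1/2+1/q}.$$

*Proof.* Put $w=Rd^{1/q}/2$, so that $|w-1|\le w$. Each coefficient is uniform noise on $[-1/(2\kappa),1/(2\kappa)]$ plus an independent spike. The spike is active with probability $1/d$ and is zero otherwise. An active spike is drawn uniformly from the list $w,-w,w-1,1-w$. This law is symmetric, has density at most $\kappa$, and has $L^q$ norm at most $wd^{-1/q}+1/(2\kappa)\le R$.

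Fix positions $j<k$ with $k-j\ge d/2$. With probability at least $1/(16ed^2)$, these are the only active positions and their spikes are $-w$ and $w-1$. There are at least $d^2/16$ such pairs, and the events are disjoint. On each event, $P_\alpha$ is a noisy copy of
$$p(t)=t^d+(w-1)t^k-wt^j.$$
Here $p(1)=0$ and $p'(1)=d-k+w(k-j)\ge wd/2$. Lemma 6 gives $\Lambda_d(\nu)\ge c\kappa w\sqrt d$. ∎

**Corollary 8 (Minimax rates).** *Let $R\ge1$, $\kappa R\ge1$ and $1\le q\le\infty$. Over independent coefficients with laws in $\mathcal D_q(\kappa,R)$ and a common mean,*
$$\sup\Lambda=\Theta\big(d+\kappa Rd^{1/2+1/q}\big),$$
*with universal constants. The same holds over iid laws and over symmetric iid laws.*

For the upper bound, apply Theorem 4 with $D=0$ and $M\le Rd^{1/q}$. Theorem 7 gives the second term of the lower bound, and also the first when $d$ is bounded. For large $d$, the uniform law on $[-R,R]$ has $\Lambda\ge\gamma_d-C$, by Theorem 5 with density bound $1/(2R)$.

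The two-spike law matches the correction in Theorem 5 when $\kappa R$ is a large multiple of $\sqrt d$. Below that scale we use a narrow uniform law centered at $-R/2$. Its mean cancels in the value at $t=-1$ but survives in the derivative.

**Theorem 9 (Sharp correction).** *There is a universal $C_0$ such that, for even $d\ge2$, $R\ge1$ and $\kappa R\ge C_0$,*
$$\sup_{\nu\in\mathcal D_\infty(\kappa,R)}\Lambda_d(\nu)-\gamma_d=\Theta\big(\min\{(\kappa R)^2,\kappa R\sqrt d\}\big).$$

The calculation is in Appendix E.

## 6 Online Dispersion

For losses $\ell_1,\dots,\ell_T$ on a compact interval and a constant $L_0\ge0$, define
$$f(T,\epsilon)=\mathbb E\max_{|t-t'|\le\epsilon}\#\{k:|\ell_k(t)-\ell_k(t')|>L_0|t-t'|\}.$$

**Corollary 10 (Dispersion coefficient).** *Fix $\nu\in\mathcal D_\infty(\kappa,R)$ and assume the rounds are independent. In each round, draw $K$ monic degree-$d$ polynomials, each with iid coefficients of law $\nu$. Suppose the loss is $L_0$-Lipschitz on every interval that avoids their roots. Then*
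$$f(T,\epsilon)\le K\Lambda_d(\nu)T\epsilon+C\sqrt{T\log(TKd)}.$$
*If $K=1$, the domain contains $[-R-2,R+2]$, and the loss is $\mathbf 1\{P_\alpha(t)\ge0\}$, then*
$$\liminf_{\epsilon\downarrow0}\frac{f(T,\epsilon)}{T\epsilon}\ge\Lambda_d(\nu).$$

The upper bound follows the usual route. A fixed interval of length $\epsilon$ is hit in at most $K\Lambda_d(\nu)T\epsilon$ rounds on average. Intervals produce $O((TKd)^2)$ patterns of hit rounds, so symmetrization and the maximal inequality for finitely many Rademacher sums give the second term.

For the lower bound, fix $\Lambda'<\Lambda_d(\nu)$. Some interval $I\subseteq[-R-1,R+1]$ contains more than $\Lambda'|I|$ roots in expectation. Almost surely the roots are simple and avoid its endpoints. Hence
$$\epsilon^{-1}\int_I\mathbf 1\{P_\alpha(t)P_\alpha(t+\epsilon)<0\}\,dt$$
converges to their number. By Fatou's lemma, for every small $\epsilon$ some pair $(t,t+\epsilon)$ has a sign change with probability at least $\Lambda'\epsilon$.

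Thus Theorems 5 and 9 apply unchanged to the linear coefficient of the dispersion bound.

## 7 Related Work and Scope

Dewasurendra's paper is the closest precursor, and we have adopted its flux formulation. Wang et al. (2026) characterize finiteness of $\Lambda$ for arbitrary laws. Their exact incidence constants concern laws dominated by the uniform measure on a convex body. For an iid law on the cube, that domination can cost a factor $(2\kappa R)^d$.

The value $\gamma_d$ comes from the Gaussian formula of Kac (1943). Aldous and Fyodorov (2004) argue that the root density near $\pm1$ is universal for a fixed law, and Michelen (2021) proves a limit theorem for the real roots at that scale. Bleher and Di (2004) prove pointwise universality for binomially weighted polynomials with smooth coefficient laws. Bally et al. (2019) use Edgeworth expansions in Kac–Rice integrals for trigonometric polynomials. These results concern a fixed law or fixed regularity constants. Here $\kappa R$ may grow with $d$ at any rate.

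Bobkov and Götze (2024) give local limit theorems with explicit dependence on the density bound. For $N$ iid unit-variance summands with absolute moments $\beta_k$, their errors are $O(\kappa^2\beta_3/\sqrt N)$ and, when third moments vanish, $O(\kappa^3\beta_4/N)$. Each has one more power of $\kappa$ than our root bounds can afford, which is why we need Lemma 1.

Theorem 5 assumes bounded support. The quadratic regime of Theorem 9 is proved only for even degree. Our lower bounds concern root probabilities and dispersion, and we do not claim lower bounds on regret.

## 8 Conclusion

For independent coefficients with bounded support, the rate $\kappa Rd^{3/2}$ is caused by unequal means. With a common mean, $R\ge1$ and $\kappa R\ge1$, it improves to $d+\kappa R\sqrt d$ and no further. For iid coefficients with $\kappa R=o(\sqrt d)$, the choice of law does not even affect the leading constant.

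## A Sublevel Sets and the Fourier Bound

**Lemma 11 (Quadratic growth).** *Let $p:\mathbb R\to[0,\infty)$ be continuous, even and subadditive, with $p(0)=0$. Put $B(r)=\{p\le r\}$. Suppose $|B(a)|\le V<\infty$ and $p(\xi)\ge\sigma|\xi|$ for $|\xi|\le\ell$, where $a,\sigma,\ell>0$. Then, for $0<r\le a$,*
$$|B(r)|\le\frac{2r}{\sigma}+\frac{64Vr^2}{a\min\{a,\sigma\ell\}}.$$

*Proof.* Put $b=\min\{a,\sigma\ell\}$. Write $kU$ for the $k$-fold sumset of $U$. The one-dimensional Brunn–Minkowski inequality gives $|kU|\ge k|U|$. Since $kB(r)\subseteq B(kr)$, we have $|B(r)|\le V/\lfloor a/r\rfloor\le2Vr/a$. This settles the case $r>b/4$.

Let $r\le b/4$. The part of $B(r)$ in $[-\ell,\ell]$ has measure at most $2r/\sigma$, so assume $B(r)$ also has a point outside. Set
$$U=B(2r)\cap[-\ell,\ell],\qquad k_1=\Big\lfloor\frac a{2r}\Big\rfloor\ge\frac a{4r},\qquad k_2=\Big\lfloor\frac b{4r}\Big\rfloor\ge\frac b{8r}.$$
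Then $|U|>0$ and $U\subseteq[-2r/\sigma,2r/\sigma]$. Hence
$$k_2U\subseteq B(a/2)\cap[-\ell/2,\ell/2].$$

Take points $0=\xi_0<\dots<\xi_m$ in $B(r)$, with $m\ge1$ and all gaps greater than $\ell$. The $k_1m$ points
$$i\xi_m+\xi_j,\qquad0\le i<k_1,\quad0\le j<m,$$
lie in $B(a/2)$ and also have gaps greater than $\ell$. The translates of $k_2U$ by these points are disjoint subsets of $B(a)$. Therefore $k_1k_2m|U|\le V$.

In particular $m$ is bounded, and we choose it maximal. Every $\xi\in B(r)$ with $\xi>\ell$ is then within $\ell$ of some $\xi_j$ with $j\ge1$, and so lies in $\xi_j+U$. By symmetry,
$$|B(r)\setminus[-\ell,\ell]|\le2m|U|\le\frac{2V}{k_1k_2}\le\frac{64Vr^2}{ab}.\qquad∎$$

*Proof of Lemma 1.* Discard the indices with $u_j=0$. Put $f_j(\xi)=|\chi_j(u_j\xi+z_j)|$ and $A_j=\|u\|_2^2/u_j^2$. Then $A_j\ge16$ and $\sum_jA_j^{-1}=1$. Weighted AM–GM gives $\prod_jf_j^{1/4}\le\sum_jA_j^{-1}f_j^{A_j/4}$. Using $f\le e^{-(1-f^2)/2}$ and $f_j^{A_j/8}\le f_j^2$, we get
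$$\prod_jf_j^{1/2}\le\sum_jA_j^{-1}f_j^2e^{-Q_j^2/16},\qquad Q_j^2=\sum_k(1-f_k^2)+A_j(1-f_j^2).$$
Let $E$ be the quantity in parentheses in (2). It suffices to show that $\int f_j^2e^{-Q_j^2/16}\le CE$ for each $j$.

Fix $j$, and let $p$ be $Q_j$ with all shifts set to zero. If $X_k'$ is an independent copy of $X_k$, then
$$(1-|\chi_k(x)|^2)^{1/2}=\sqrt2\,\big\|\sin\big(x(X_k-X_k')/2\big)\big\|_{L^2}.$$
This function of $x$ is even and subadditive. Minkowski's inequality shows that $p$ is too, and that $p(\xi-\xi')\le Q_j(\xi)+Q_j(\xi')$. Hence $|\{Q_j\le r\}|\le|B(2r)|$.

Take $a=\sqrt{A_j/2}$, so that $1/a\le3\delta$ and $1/|u_j|\le3a$. By Plancherel's theorem,
$$\int f_j^2=\int|\chi_j(u_j\xi)|^2\,d\xi\le\frac{2\pi\kappa}{|u_j|}\le C\kappa a.$$
On $B(a)$ we have $|\chi_j(u_j\xi)|^2\ge1/2$, so $|B(a)|\le C\kappa a$. Lemma 11 now gives
$$|\{Q_j\le r\}|\le C(r+r^2)E\qquad\text{for }r\le a/2.$$
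Integrating over level sets bounds the contribution of $\{Q_j\le a/2\}$ by $CE$. The complement contributes at most $C\kappa ae^{-a^2/64}\le C\kappa/a\le C\kappa\delta$. ∎

## B Flux Estimates

### B.1 Partial sums

*Proof of Theorem 2.* Assume $\rho>0$. We begin with a truncation of Hoffmann-Jørgensen type. Put $r=4\rho$. For $j\in A$, let $V_j=u_j(X_j-X_j')$ and
$$\sigma_j^2=\mathbb E[V_j^2\mathbf 1\{|V_j|\le r\}].$$
Set $\sigma_j=0$ off $A$, and $\sigma^2=\sum_j\sigma_j^2$.

Since $\mathbb E\max|V_j|\le r/2$, all the $|V_j|$ are at most $r$ with probability at least $1/2$. By independence,
$$\frac12\sum_j\mathbb E[|V_j|\mathbf 1\{|V_j|>r\}]\le\sum_j\mathbb E\Big[|V_j|\mathbf 1\Big\{\max_{k\ne j}|V_k|\le r<|V_j|\Big\}\Big]\le\frac r2.$$
Consequently $\mathbb E|S|\le\mathbb E|\sum_jV_j|\le\sigma+r$.

Next we split the coordinates. A vertex of the polytope
$$\Big\{y\in[0,1]^N:\sum_jy_ju_j^2=\tfrac12,\ \sum_jy_j\sigma_j^2=\tfrac12\sigma^2\Big\}$$
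has at most two fractional entries. Rounding them to the nearest integer gives a partition $B_1,B_2$ with
$$\sum_{j\in B_k}u_j^2\ge\frac14,\qquad\sum_{j\in B_k}\sigma_j^2\ge\frac{\sigma^2}2-r^2.$$

Let $p_*$ bound the densities of both sums $\sum_{j\in B_k}u_jX_j$. Split $S=S_1+S_2$ along the same partition. Jensen's inequality gives $\mathbb E|S_k|\le\mathbb E|S|$. Conditioning on the coordinates in $B_k$ for the term $|S_k|$, we obtain
$$\mathbb E[|S|\mathbf 1\{\langle u,X\rangle\in J\}]\le2p_*\,\mathbb E|S|\,|J|.$$

If $\sigma\le2r$, then $\mathbb E|S|\le12\rho$, and (F2) allows $p_*=2\sqrt2\kappa$. This proves the claim in that case.

If $\sigma>2r$, each part carries at least $\sigma^2/4$ of $\sum_j\sigma_j^2$. The inequality $1-\cos y\ge y^2/4$ for $|y|\le2$ gives
$$1-|\chi_j(u_j\xi)|^2\ge\sigma_j^2\xi^2/4\qquad\text{for }|\xi|\le1/r.$$
Lemma 1, with slope $\sigma/4$ and $\ell=1/r$, and Fourier inversion allow $p_*=C(1/\sigma+\kappa r/\sigma+\kappa\delta)$. Since $\mathbb E|S|\le3\sigma/2$, the claim follows. ∎

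### B.2 The expansion

*Proof of Theorem 3.* We have $b\ge1$, and (F1) gives $b\delta\le C\varepsilon$. For $\zeta=(\xi,\eta)$, put $x_j=u_j\xi+v_j\eta$. Even for complex $\zeta$, we have $\sum_j|x_j|^2=|\zeta|^2$ and $|x_j|\le\delta|\zeta|$. Define
$$\Phi(\zeta)=\prod_j\chi_j(x_j),\qquad U_3=-\frac{\mathrm i}6\sum_jx_j^3\,\mathbb EX_j^3,\qquad\Gamma(\zeta)=e^{-(\xi^2+\eta^2)/2}(1+U_3).$$
The coefficients of $U_3$ are $O(b\delta)$. Thus $\Gamma$ is the Fourier transform of $\{1+H(s,z)\}\phi(s)\phi(z)$ for a polynomial $H$ of the stated form.

We claim that every partial derivative $\partial$ of order at most two, including order zero, satisfies
$$\sup_\eta\int|\partial(\Phi-\Gamma)(\xi,\eta)|\,d\xi\le C\varepsilon^2.\tag{4}$$

**A global envelope.** Put $Q^2=\sum_j(1-|\chi_j(x_j)|^2)$. Centering gives
$$\chi_j'(x)=\mathrm i\,\mathbb E\big[X_j\{e^{\mathrm ixX_j}-\chi_j(x)\}\big],$$
so $|\chi_j'|^2\le1-|\chi_j|^2$. Also $|\chi_j''|\le1$. Hence $\partial\Phi$ is a combination of products that omit at most two factors of $\Phi$, with coefficients of total size at most $C(1+Q^2)$.

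Divide the indices into three groups, each with $\sum u_j^2\ge1/4$. Every such product contains one group entirely, and the square root of its modulus is at most $e^{-(Q^2-2)/4}$. Therefore
$$|\partial\Phi|\le Ce^{-Q^2/8}\sum_{\text{groups }B}\ \prod_{j\in B}|\chi_j(x_j)|^{1/2}.\tag{5}$$

For $|x|\le1/b$ we have $1-|\chi_j(x)|^2\ge x^2/2$. Lemma 1, with $\sigma^2=1/8$ and $\ell=1/(b\delta)$, bounds the $\xi$-integral of the sum in (5) by $C(1+\varepsilon)$. The same bound holds for $\int|\partial\Gamma|\,d\xi$. This proves (4) when $\varepsilon$ exceeds any fixed positive constant.

We may therefore assume that $\varepsilon\le1$ and that $r_0=c_*/(b\delta)\ge2$, where $c_*$ is a small universal constant.

**Large frequencies.** For real $|\zeta|\ge r_0$, (F3) gives
$$Q^2\ge\frac c{\kappa^2}\sum_j\min\{x_j^2,1\}\ge\frac c{\kappa^2}\min\{|\zeta|^2,\delta^{-2}\}\ge\frac c{\varepsilon^2}.$$
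By (5), $\partial\Phi$ contributes at most $Ce^{-c/\varepsilon^2}\le C\varepsilon^2$ on this region. The Gaussian factor gives the same bound for $\partial\Gamma$.

**Small frequencies.** For complex $|x|\le2c_*/b$, Taylor's theorem gives
$$\log\chi_j(x)=-\frac{x^2}2-\frac{\mathrm ix^3}6\mathbb EX_j^3+O(b^2|x|^4).$$
Thus, for complex $|\zeta|\le2r_0$,
$$\Phi=e^{-(\xi^2+\eta^2)/2+U_3+U_4},\qquad|U_3|\le b\delta|\zeta|^3,\qquad|U_4|\le Cb^2\delta^2|\zeta|^4.$$
For small $c_*$ we have $|U_3|+|U_4|\le|\zeta|^2/8$. When also $|\operatorname{Im}\zeta|\le2$, it follows that
$$|\Phi-\Gamma|\le C(b\delta)^2(|\zeta|^4+|\zeta|^6)e^{-3|\zeta|^2/8}.$$
Cauchy's estimates on unit polydiscs give $|\partial(\Phi-\Gamma)|\le C\varepsilon^2e^{-|\zeta|^2/8}$ for real $|\zeta|\le r_0$. This completes the proof of (4).

**Inserting the weight.** Normalize $\sum_k|c_k|=1$ and put
$$\Delta(\xi,\eta)=e^{\mathrm ic_0\eta}(\Phi-\Gamma)(\xi+c_1\eta,c_2\eta).$$
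Use the identity $|w|=\pi^{-1}\int(1-\cos\eta w)\eta^{-2}\,d\eta$. By Fubini's theorem, the difference of the two measures compared in (3) has Fourier transform
$$\frac1{2\pi}\int\frac{2\Delta(\xi,0)-\Delta(\xi,\eta)-\Delta(\xi,-\eta)}{\eta^2}\,d\eta.$$
By (4), the numerator has $L^1(d\xi)$ norm at most $C\varepsilon^2\min\{\eta^2,1\}$. The transform therefore has $L^1$ norm at most $C\varepsilon^2$, and Fourier inversion proves the theorem. ∎

## C Root Intensity

### C.1 Two charts

For $|t|<1$, put $x=t$, $\psi(t)=t^d$ and $\beta_j=\alpha_j$. For $|t|>1$, put $x=1/t$, $\psi(t)=t$ and $\beta_j=\alpha_{d-1-j}$. In both cases
$$h(t)=\psi(t)+\sum_{j<d}\beta_jx^j$$
has the same roots as $P_\alpha$. A fixed point is almost surely not a root, so we may ignore $t=\pm1$. Define
$$n=\sum_{j<d}|x|^j,\qquad F^2=\sum_{j<d}x^{2j},\qquad G(x)=\sum_{j<d}x^j,\qquad u_j=\frac{x^j}F.$$
Termwise comparison gives
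$$\frac n2\le F^2\le n,\qquad\max_{1\le j\le d}j|x|^{j-1}\le n,\qquad\sum_{j=1}^{d}j|x|^{j-1}\le n^2,\qquad|x|\ge1-\frac1n.\tag{6}$$
Also $|x'|\le1$ and $|\psi'|\le n$. When $n\ge2$, we have $|\psi|\le2$ and
$$|G|\le1,\quad|G'|\le2n\quad(x<0),\qquad\qquad0\le G'\le nG\quad(x>0).\tag{7}$$

Put
$$\iota_r(t)=\frac1{2r}\mathbb E\big[|h'(t)|\mathbf 1\{|h(t)|\le r\}\big].$$
Since $h'$ does not involve $\beta_0$, conditioning on the other coefficients gives
$$\iota_r(t)\le\kappa\,\mathbb E|h'(t)|\le\kappa n^2(1+M).\tag{8}$$

Let $I$ be a compact interval avoiding $\pm1$, and let $N(I)$ count the distinct roots in $I$. Kac's integral $(2r)^{-1}\int_I|h'|\mathbf 1\{|h|\le r\}$ averages the number of solutions of $h=y$ over $|y|\le r$. It is at most $d$, and it converges almost surely to $N(I)$ as $r\downarrow0$. Hence $\mathbb EN(I)=\lim_r\int_I\iota_r$.

Moreover,
$$\mathbb P\{N(I)\ge1\}\le\mathbb EN(I)\le\Lambda|I|,$$
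where the second inequality follows by counting the hit cells in finer and finer partitions. With (8) and Fatou's lemma, this yields
$$\inf_{t\in I}\liminf_{r\downarrow0}\iota_r(t)\le\Lambda\le\sup_{t\ne\pm1}\limsup_{r\downarrow0}\iota_r(t).\tag{9}$$

### C.2 Independent coefficients

*Proof of Theorem 4.* If $n<128$, use (8). Otherwise $\delta=1/F\le1/8$.

Let $m$ be a median of the coefficient means. It attains the minimum defining $D$, and $|m|\le M$. Put
$$X_j=\beta_j-\mathbb E\beta_j,\qquad S_k=\sum_{j\ge k}u_jX_j,\qquad e(x)=\sum_j(\mathbb E\beta_j-m)x^j.$$
Then $h=\psi+mG+e+FS_0$, with $|e|\le D$ and $|e'|\le nD$.

Consider the event $|h|\le r$, where $r\le1$. By (7), $|mG'|$ is at most $2nM$ if $x<0$, and at most $n(3+D+F|S_0|)$ if $x>0$. Since $\sum_jju_jX_j=\sum_{k\ge1}S_k$ and $|x|\ge1/2$, on this event
$$|h'|\le Cn(1+M+D)+nF|S_0|+2F\sum_{k=1}^{d-1}|S_k|.\tag{10}$$

The event places $S_0$ in a fixed interval of length $2r/F$. By (F2), the first term of (10) contributes at most $C\kappa\sqrt n(1+M+D)$ to $\iota_r$.

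For the other terms, we have
$$\mathbb E\max_{j\ge k}|u_jX_j|\le\frac{2M|x|^k}F,\qquad\mathbb E|S_k|\le2\,\mathbb E\Big(\sum_{j\ge k}u_j^2X_j^2\Big)^{1/2}\le4M|x|^k,$$
the second by symmetrization. By Theorem 2, $F|S_k|$ contributes at most $C(1+\kappa M|x|^k/F)$. Summing in (10) gives
$$\iota_r(t)\le C\{d+\kappa\sqrt n\,(1+M+D)\}.$$
Now use $n\le d$ and (9). ∎

## D Identically Distributed Coefficients

We prove Theorem 5. Put $L=\kappa R$, which is at least $1/2$. If $L\ge\sqrt d$, Theorem 4 shows that both $\Lambda$ and $\gamma_d$ are $O(L\sqrt d)$. It therefore suffices to prove $|\Lambda-\gamma_d|\le CL^2$.

Write $\beta_j=m+\sigma X_j$, where $X_j$ has mean zero and variance one. Then $|X_j|\le2R/\sigma$, and its density is at most $\kappa\sigma$. By (F1),
$$1/\sigma\le R/\sigma\le CL.$$
Fix a large universal $n_0$. When $n<n_0$, (8) gives $\iota_r\le CL^2$. From now on assume $n\ge n_0$.

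### D.1 Geometry of the monomial curve

Let $\mu$ and $\tau^2$ be the mean and variance of the index $j$ under the weights $u_j^2$. By (6), $\mu^2+\tau^2\le2n^2$. Each weight is at most $2/n$. Adding an independent uniform variable on $[0,1]$ and applying (F1) gives $\tau^2+1/12\ge n^2/48$.

Hence $v_j=(j-\mu)u_j/\tau$ defines a unit vector orthogonal to $u$, and (6) gives $u_j^2+v_j^2\le C/n$. Theorem 3 applies with
$$\delta=C/\sqrt n,\qquad\varepsilon=2L\delta.$$

For $x>0$, let $\mu_1=xG'/G\le n$ be the mean index under weights proportional to $x^j$. We claim that
$$\tau^2\le d^2/12,\qquad0\le\mu_1-\mu\le d/4.\tag{11}$$
To see this, put
$$\mathcal L(z)=\coth z-\frac1z=\sum_{k\ge1}\frac{2z}{z^2+\pi^2k^2}.$$
For $z>0$, these two expressions show that $\mathcal L\le1$, $0\le\mathcal L'\le1/3$ and $\mathcal L(2z)\le2\mathcal L(z)$. Under weights proportional to $e^{-yj}$, the mean and variance of $j$ are
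$$\frac{d-1}2-\frac d2\mathcal L\Big(\frac{dy}2\Big)+\frac12\mathcal L\Big(\frac y2\Big)\qquad\text{and}\qquad\frac{d^2}4\mathcal L'\Big(\frac{dy}2\Big)-\frac14\mathcal L'\Big(\frac y2\Big).$$
The variance is at most $d^2/12$. The mean decreases in $y$. Doubling $y$ lowers it by at most
$$\frac d2\{\mathcal L(dy)-\mathcal L(dy/2)\}\le\frac d4\mathcal L(dy)\le\frac d4.$$
This proves (11).

### D.2 The intensity

Put $\lambda=x'/x$, so that $|\lambda|\le1+2/n$. Define
$$s=-\frac{\psi+mG}{\sigma F},\qquad\theta=\frac{\psi'+mx'G'}{\sigma F}+\lambda\mu s,\qquad\omega=|\lambda|\tau.\tag{12}$$
With $Y,Z$ as in Theorem 3,
$$\frac h{\sigma F}=Y-s,\qquad\frac{h'}{\sigma F}=\theta+\lambda\mu(Y-s)+\lambda\tau Z.$$
Adding a deterministic multiple of $h$ to $h'$ changes $\iota_r$ by $O(r)$. Hence $\iota(t)=\lim_r\iota_r(t)$ exists. It equals $g(s)$ for $W=c_0+c_1Y+\lambda\tau Z$, whenever $c_0+c_1s=\theta$.

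For $x<0$, take $c_0=\theta$ and $c_1=0$. For $x>0$, substitute $mx'G'=-\lambda\mu_1(\sigma Fs+\psi)$ in (12) and take
$$c_0=\frac{\psi'-\lambda\mu_1\psi}{\sigma F},\qquad c_1=\lambda(\mu-\mu_1).$$
Put $\Omega=d/\sqrt{12}+5$. In both cases, (7) and (11) give
$$|c_0|\le\frac{CR\sqrt n}\sigma\le CL\sqrt n,\qquad|c_1|+\omega\le Cn,\qquad\omega\le\Omega,\qquad|c_1|\le\frac{\sqrt3}2\Omega.\tag{13}$$

Suppose first that $n\le L^2$. By (F2), $Y$ has density at most $\sqrt2\kappa\sigma$, so $|c_0|$ contributes at most $CL\sqrt n$ to $\iota$. By Theorem 3, $|c_1Y+\lambda\tau Z|$ contributes at most $Cn(1+\varepsilon^2)$. Thus $\iota\le CL^2$.

Now let $n>L^2$. Let $Z_0$ be standard normal, and put $k(y)=\mathbb E|y+Z_0|/\mathbb E|Z_0|$. This function is even, with $k(0)=1$ and $k''(y)=e^{-y^2/2}$. Consequently
$$1\le k(y)\le1+\frac{y^2}2,\qquad\text{and}\qquad k(y)\ge1+\frac{y^2}4\quad\text{for }|y|\le1.\tag{14}$$
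Theorem 3 and (13) give
$$\iota=\mathcal G+\mathcal S+O(L^2),\tag{15}$$
where
$$\mathcal G=\phi(s)\,\mathbb E|\theta+\omega Z_0|=\frac\omega\pi e^{-s^2/2}k\Big(\frac\theta\omega\Big),\qquad\mathcal S=\phi(s)\int|\theta+\lambda\tau z|H(s,z)\phi(z)\,dz.$$

Since $H$ is odd, $\int|z|H(0,z)\phi(z)\,dz=0$. Subtracting $\omega$ times this integral, and using $\big||\theta+\lambda\tau z|-\omega|z|\big|\le|\theta|$, gives
$$|\mathcal S|\le C\varepsilon\,\phi(s)(1+|s|^3)(|\theta|+\omega|s|)\le CL^2+CL\sqrt d\,\min\{|s|,1\}.\tag{16}$$

### D.3 Upper bound

By (13),
$$\theta^2\le\tfrac76c_1^2s^2+7c_0^2\le\tfrac78\Omega^2s^2+CL^2d.$$
The quantity $\mathbb E|\theta+\omega Z_0|$ is nondecreasing in $\omega\ge0$. Replacing $\omega$ by $\Omega$ and using (14), we get
$$\mathcal G\le\frac\Omega\pi e^{-s^2/2}\Big(1+\frac{7s^2}{16}\Big)+CL^2\le\gamma_d-cd\min\{s^2,1\}+CL^2.$$
The last step uses $e^{-s^2/2}\le(1+s^2/2)^{-1}$.

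Set $y=\min\{|s|,1\}$. Equations (15) and (16) give
$$\iota\le\gamma_d-cdy^2+CL\sqrt d\,y+CL^2\le\gamma_d+CL^2.$$
All ranges of $n$ are now covered, so (9) gives $\Lambda\le\gamma_d+CL^2$.

### D.4 Lower bound

If $d\le2\max\{n_0,L^2\}$, then $\gamma_d\le CL^2$ and there is nothing to prove. Otherwise let $t\downarrow-1$. Then $n\to d$ and $\omega\to\sqrt{(d^2-1)/12}$. By (7), $|s|\le CL/\sqrt d$ for $t$ close to $-1$. Equations (14) and (16) give
$$\mathcal G\ge\frac\omega\pi\Big(1-\frac{s^2}2\Big)\ge\gamma_d-CL^2,\qquad|\mathcal S|\le CL^2.$$
Apply (9) to a short interval just to the right of $-1$. This gives $\Lambda\ge\gamma_d-CL^2$ and completes the proof of Theorem 5. ∎

## E The Sharp Correction

*Proof of Theorem 9.* The upper bound is Theorem 5. Keep the notation $L=\kappa R$.

For a large universal $C_1$ and $L\ge C_1\sqrt d$, the bound of Theorem 7 with $q=\infty$ is at least $2\gamma_d$. Hence that law has $\Lambda-\gamma_d\ge cL\sqrt d$.

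Now suppose $L<C_1\sqrt d$. Put $L_1=\min\{L,c'\sqrt d\}$, with a small universal $c'$ chosen below. Then $L_1\ge cL$. By increasing $C_0$, we may assume that $L_1$ and $d$ exceed any given constant.

Let $\nu$ be uniform on the interval with center $m=-R/2$ and length $R/L_1$. It belongs to $\mathcal D_\infty(\kappa,R)$ and has $\sigma=R/(\sqrt{12}L_1)$. The standardized coefficients are uniform on $[-\sqrt3,\sqrt3]$. Near $t=-1$, Theorem 3 therefore applies with $H=0$ and $\varepsilon\le C/\sqrt d$. It gives
$$\iota=\frac\omega\pi e^{-s^2/2}k\Big(\frac\theta\omega\Big)+O\Big(\frac{|\theta|+\omega}d\Big).\tag{17}$$

Since $d$ is even, the limits as $t\downarrow-1$ are
$$\psi=1,\quad\psi'=-d,\quad G=0,\quad G'=\frac d2,\quad F=\sqrt d,\quad\lambda=-1,\quad\mu=\frac{d-1}2.$$
Substitution in (12) gives the limiting values
$$|s|=\frac1{\sigma\sqrt d},\qquad|\theta|=\Big(\frac{d+1}2+\frac{Rd}4\Big)|s|,\qquad\omega=\sqrt{\frac{d^2-1}{12}}.$$

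Put $y=|\theta|/\omega$. Because $R\ge1$, we have $y^2\ge\frac{27}4s^2$ and $y\asymp L_1/\sqrt d$. Choose $c'$ so that $y\le1$. By (14),
$$e^{-s^2/2}k(y)\ge\Big(1-\frac{2y^2}{27}\Big)\Big(1+\frac{y^2}4\Big)\ge1+\frac{y^2}8.$$
The error in (17) is $O(1)$. Thus (9) yields
$$\Lambda_d(\nu)\ge\frac\omega\pi\Big(1+\frac{y^2}8\Big)-C\ge\gamma_d+cL_1^2-C\ge\gamma_d+cL^2,$$
once $C_0$ is large enough. ∎
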